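\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Translate Routing: A PTAS for Planar TSP with Translates of Polygonal Shapes of Bounded Total Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Translate Routing}
\institute{}
\maketitle

\begin{abstract}
A truck that must reach a set of blocks in a grid city solves a traveling salesman problem with neighborhoods (TSPN) in which every neighborhood is a translate of one of two segments. We study planar TSPN when the neighborhoods are translates of polygonal shapes with at most $k$ vertices in total. The shapes are part of the input. They may be thin, non-convex, disconnected and of very different sizes, and their translates may cross freely.

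For every fixed $k$ we give a deterministic polynomial-time approximation scheme, for both rectilinear and Euclidean length. This covers horizontal and vertical unit segments, translates of any polygon with a bounded number of vertices, and Star Routing on grids. The bound on $k$ cannot be dropped: without it the problem is APX-hard, even for two connected shapes.

The scheme uses simultaneous Diophantine approximation to fold the plane into a bounded number of layers, so that after a small displacement the relevant vertices of each neighborhood lie on top of one another.
\end{abstract}

\section{Introduction}

A newspaper truck can serve a block by stopping at either of its ends. Delle Donne and Tagliavini \cite{DT} call the search for a shortest such route STAR ROUTING, or STAR. They prove that it is NP-hard on grids and ask whether that case has a polynomial-time approximation scheme (PTAS). They also observe that it is a rectilinear instance of TSP WITH NEIGHBORHOODS (TSPN), with one neighborhood per block.

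These neighborhoods are neither fat nor disjoint, the two assumptions behind most approximation schemes for TSPN. They do have another property: up to translation, there are only two of them. We show that this property is enough, with no underlying grid.

A \emph{shape} is a finite union of closed triangles in the plane, where a triangle may degenerate to a segment or a point. The corners of the triangles are the \emph{vertices} of the shape. A polygon with $k$ vertices, with or without holes, is thus a shape with $k$ vertices. A \emph{tour} is a closed polygonal curve, possibly a single point. Its length is measured in the $\ell_1$ norm or in the $\ell_2$ norm, and our results hold for both.

\begin{quote}
TRANSLATE ROUTING (TR)\\
INSTANCE: A list of shapes and $n$ \emph{regions}, each a translate of one of the shapes. All coordinates are rational.\\
GOAL: Find a shortest tour that meets every region.
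\end{quote}

We write TR$_k$ when the shapes have at most $k$ vertices in total. TR$_1$ is the geometric TSP, so it is already NP-hard \cite{GGJ}. Our main result is a PTAS for TR$_k$, for every fixed $k$.

To see the difficulty, take two stretches of a tour that run side by side, and many segments that lie between them and stop just short of both. Each segment must be reached by a small detour at one of its ends, and one detour can serve several segments. The detours may account for a constant fraction of the length, and choosing them is a vertex cover problem that couples distant parts of the tour. A dynamic program that separates the two stretches has to remember which side serves each segment. Ours treats the surroundings of the two ends as a single subproblem.

\paragraph*{\textbf{Related work.}}
Arkin and Hassin \cite{AH} introduced TSPN and gave constant-factor approximations for parallel unit segments, translates of a convex region and translates of a connected region. Dumitrescu and Mitchell \cite{DM} improved the constants and obtained a constant factor for connected regions of comparable diameter. The general problem is APX-hard \cite{dB,SS}, even for segments of nearly equal length \cite{EFS}.

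Approximation schemes are known for fat regions that are disjoint or weakly disjoint \cite{Mi,CJ}. Two more recent schemes are the closest to our work. Bandyapadhyay et al.\ \cite{Ba} treat overlapping unit disks and unit squares, and Ghaseminia and Salavatipour \cite{GS} treat parallel segments of similar length. Our theorem contains the cases of axis-parallel unit squares and of parallel unit segments. It does not cover disks or an unbounded number of different lengths. On the other hand, it allows regions that cross one another, which none of those families does. We know of no earlier PTAS for horizontal and vertical unit segments together, or for translates of an arbitrary fixed polygon.

When every edge of the graph has a customer, STAR is the tour cover problem \cite{AHH}, which has a PTAS in planar graphs \cite{CA}. Grid STAR is one of the easier special cases of our theorem, because its segments are aligned with a common lattice.

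We use several known ideas. The randomly shifted dissection and the patching argument are Arora's \cite{Ar}. Identifying points modulo a lattice is the ``mod-one'' trick of Chan and Hu \cite{CH}, which builds on work of Erlebach and van Leeuwen \cite{EL} on covering by unit squares. The iterated use of Dirichlet's theorem is due to Frank and Tardos \cite{FT}, and paying several times for a thin random layer goes back to Baker \cite{Bk}. Our contribution is a dissection that is nearly invariant under any bounded set of translations, together with a way to route through it.

\paragraph*{\textbf{Organization.}}
Section \ref{sec:hard} shows that bounding the number of shapes alone does not give a PTAS. Section \ref{sec:fold} constructs the folded dissection. Section \ref{sec:ptas} gives the scheme and its consequences, and Section \ref{sec:open} lists open questions.

\paragraph*{\textbf{Notation.}}
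We write $\ell(\cdot)$ for length and $\opt$ for the optimal length. The symbol $\|\cdot\|$ and the word \emph{distance} always refer to the maximum norm.

From Section \ref{sec:fold} on, $k$ is fixed and $\delta$ is the reciprocal of an integer that is large enough in terms of $k$. The constants hidden by $O(\cdot)$ depend on $k$ only. The degree of a polynomial running time may depend on $k$ and $\delta$.

A \emph{cell} is an open axis-parallel unit square centered at a point of $\Z^2$. Columns and rows of cells are named by their integer coordinate. A set of cells is \emph{connected} if it is connected through shared sides. Its \emph{body} is the interior of the union of the closures of its cells. A connected set of cells has a connected body. A line through an integer point, or a segment between integer points, meets the body if and only if it meets one of the cells.

\section{TR is hard, even for two connected shapes}
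\label{sec:hard}

A single complicated shape lets the detours encode any graph. The reduction is in the spirit of \cite{dB,SS}.

\begin{theorem}
If the number of vertices is unbounded, TR is APX-hard, even when the only shapes are a point and a connected union of axis-parallel segments.
\end{theorem}
\begin{proof}
Vertex cover is APX-hard in cubic graphs \cite{AK}. Let $G$ be a cubic graph on $\{1,\dots,N\}$, and let $\tau\ge N/2$ be the size of a minimum vertex cover.

Place point regions at spacing $1/N$ along the boundary of $[0,2N]\times[-2N,0]$, starting at a corner. The second shape is a comb. For $d=1,\dots,N-1$ it has vertical teeth at abscissas $200Nd$ and $200Nd+2d$. The teeth run from height $1$ to height $100N$, where a horizontal segment joins them. For each edge $ij$ of $G$ with $i<j$, take the horizontal translate that puts the teeth of $d=j-i$ at abscissas $2i$ and $2j$.

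A vertex cover $C$ gives a tour of length $8N+2|C|\le10N$: follow the square, and make a detour to $(2i,1)$ for each $i\in C$.

Conversely, take a feasible tour of length at most $20N$, and let $C$ be the set of those $i\in\{1,\dots,N\}$ for which it meets $\{2i\}\times[1,\infty)$. The other parts of the combs are out of reach, so $C$ is a vertex cover. In the norm that measures length, draw an open ball of radius $1/(2N)$ around each point region. Draw one of radius $1-1/(2N)$ around a point of the tour on each of these $|C|$ rays. The balls are disjoint, and the tour spends at least twice the radius in each. Its length is therefore at least $8N+2|C|-1$.

Hence a $(1+\varepsilon)$-approximate tour, with $\varepsilon\le1$, yields a vertex cover of size at most $(1+10\varepsilon)\tau+1/2$.
\qed
\end{proof}

\section{Folding the plane}
\label{sec:fold}

We first pass to integer coordinates. A \emph{rounded instance} consists of an integer $\Lambda\ge n/\delta$ and at most $n$ regions. The regions are integer translates of shapes with at most $k$ vertices in total. Each shape is a union of \emph{edges}, which are segments between integer points, possibly of length zero. Tours must pass through the origin, and the optimal length $\opt_0$ is promised to be at most $\Lambda$.

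\begin{lemma}
\label{lem:round}
Suppose that for rounded instances a feasible tour of length $\opt_0+O(\delta\Lambda)$ can be found in time polynomial in $\Lambda$ and the input size. Then TR$_k$ has a polynomial-time $(1+O(\delta))$-approximation.
\end{lemma}
\begin{proof}
If the regions have a common point, then some vertex of their arrangement is one, and we return it. Otherwise $\opt$ is at least the radius of a smallest axis-parallel square that meets all regions. This radius is positive, and it is the value of a linear program once a triangle is chosen from each region. So $|\log\opt|$ is polynomially bounded, and we can guess a power of two $g$ with $\opt\le g<2\,\opt$. Let $\eta=\delta g/n$.

Take a point $p$ of an optimal tour and, for each region $A_i$, a point $p_i\in A_i$ of that tour. Let $w_i\in\eta\Z^2$ be nearest to $p_i-p$. The sets $A_i-w_i+[-\eta,\eta]^2$ all contain $p$. Let $p^*$ be the lexicographically smallest point of their intersection. It is a vertex of the arrangement of the polygons $\Delta-w+[-\eta,\eta]^2$, where $\Delta$ ranges over the triangles of the regions and $w\in\eta\Z^2$ satisfies $\|w\|\le g$. There are polynomially many such vertices, so we can guess $p^*$ and make it the origin.

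Visit the origin and the points $w_i$ in the order of the optimal tour, with a detour of length $O(\eta)$ at each $w_i$. This gives a feasible tour through the origin of length $\opt+O(\delta g)$.

Discard the regions that contain the origin. A tour through the origin meets any other region if and only if it meets a side of one of its triangles, so we replace the triangles by their sides. Round the vertices of the shapes and the translation vectors to $\eta\Z^2$. Every point moves by at most $\eta$, so tours can be converted in both directions at cost $O(n\eta)=O(\delta g)$. Dividing by $\eta$ gives a rounded instance with $\Lambda=2n/\delta$. We try all guesses and keep the shortest feasible result.
\qed
\end{proof}

Fix a rounded instance. A vertex of a region is \emph{near} if it lies in $[-3\Lambda,3\Lambda]^2$. Let $\D$ consist of $6\Lambda$ and of all coordinates, of absolute value at most $6\Lambda$, of differences between two vertices of the same shape. Then $|\D|\le\kappa:=2k^2+1$, and two near vertices of a region differ by a vector of $\D^2$.

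If all numbers in $\D$ were small multiples of one number $u$, we would fold the plane modulo $u$. In general we fold several times, and each fold deals with the errors left by the previous one. The next lemma is a version of the Frank--Tardos decomposition \cite{FT}.

\begin{lemma}
\label{lem:dio}
We can compute $J\le\kappa$, positive numbers $u_1,\dots,u_J$, and for each $a\in\D$ a sequence $a=a^{(1)},\dots,a^{(J+1)}=0$, with the following properties. Let $r_j=\max_{a\in\D}|a^{(j)}|$. Then, for $1\le j\le J$,
\[
q_j:=r_j/u_j\in\{1,\dots,\delta^{-2\kappa}\},\qquad
a^{(j)}-a^{(j+1)}\in u_j\Z,\qquad
r_{j+1}\le\delta^2u_j .
\]
\end{lemma}
\begin{proof}
Dirichlet's theorem says that for any $\kappa$ reals and any positive integer $Q$, there is an integer $1\le q\le Q^\kappa$ such that $q$ times each of the reals is within $1/Q$ of an integer. While $r_j>0$, apply it to the numbers $a^{(j)}/r_j$ with $Q=\delta^{-2}$, and find $q_j$ by exhaustive search. Let $u_j=r_j/q_j$, and obtain $a^{(j+1)}$ from $a^{(j)}$ by subtracting the nearest multiple of $u_j$. Zero entries stay zero and an entry of largest absolute value becomes zero, so there are at most $\kappa$ rounds.
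\qed
\end{proof}

We scale the instance, including $\Lambda$, by $q_1\cdots q_J$. This factor is bounded in terms of $k$ and $\delta$, and it makes all numbers in Lemma \ref{lem:dio} integers. For $2\le j\le J$ define
\[
B_j=r_j/\delta^2,\qquad L_j=r_j/\delta,\qquad \rho_j=10Wr_j,\qquad\text{where } W=4^\kappa .
\]
Since $r_1=6\Lambda$ and $\delta$ is small, $u_j$ divides $B_j$ and
\[
B_j\le u_{j-1},\qquad 10\rho_j\le L_j\le6\delta\Lambda .
\]

\paragraph*{\textbf{The dissection.}}
We form a non-increasing sequence $s_0,s_1,\dots,s_h=1$. It starts with $s_0=18\Lambda$ and $s_1=u_1$. For $j=2,\dots,J$ we append, in decreasing order, those of $B_j,2B_j,4B_j,\dots$ that are at most $u_{j-1}$, and then we append $u_j$. Finally we append, in decreasing order, the powers of two that are at most $u_J$. The indices at which $u_1,\dots,u_J$ were placed are the \emph{folds}.

Choose $\xi$ uniformly from $\{5\Lambda,\dots,13\Lambda-1\}$. The only \emph{interval} of level $0$ consists of the $s_0$ columns starting at $-\xi$. It contains all columns in $[-5\Lambda,5\Lambda]$. To get the intervals of level $i$, cut each interval of level $i-1$, from its left end, into pieces of $s_i$ columns. The last piece may be shorter. Number the pieces of each interval $0,1,\dots$, and let the $i$-th \emph{digit} of a column be the number of its piece. Unless $i$ is a fold, this digit is $0$ or $1$. We do the same for rows, with an independent shift $\xi'$.

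A \emph{level-$i$ line} is a line that separates two consecutive intervals of level $i$. It is also a level-$i'$ line for every $i'>i$. At the level where $B_j$ was appended, we call the intervals \emph{$j$-blocks} and the lines \emph{$j$-walls}.

A \emph{tile} is the product of a column interval and a row interval of the same level. A \emph{stack} is a maximal set of tiles of one level whose column digits and row digits agree everywhere except at folds. The stacks form a tree of polynomial size, in which each stack has at most four children. A stack has at most $K^2$ tiles, where
\[
K=3q_1\prod_{j=2}^J q_j/\delta^2
\]
is bounded in terms of $k$ and $\delta$. The tiles of a leaf are single cells.

\begin{lemma}
\label{lem:fold}
The following statements hold for columns, and likewise for rows.
\begin{enumerate}
\item[(a)] A given vertical line is a level-$i$ line with probability $O(1/s_i)$.
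\item[(b)] A range of abscissas shorter than $B_j$ contains at most $W$ $j$-walls.
\item[(c)] Let $a\in\D$, and let $x$ and $x+a$ be columns in $[-4\Lambda,4\Lambda]$. Suppose that for all $2\le j\le J$, $x$ is at distance more than $r_j$ from every $j$-wall. Then $x$ and $x+a$ have the same digits, except at folds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Level $i$ adds at most $s_0/s_i$ lines, and $s_{i+2}\le s_i/2$ for every $i$. So there are at most $4s_0/s_i$ level-$i$ lines. Each lands on the given line for at most one of the $8\Lambda$ values of $\xi$.

(b) The $j$-blocks result from $2j-2$ successive cuttings, with spacings $u_1,B_2,u_2,\dots,B_j$. All these spacings are at least $B_j$, so each cutting at most doubles the number of intervals that meet the range.

(c) Let $\pi_j(x)\in[0,u_j)$ be the offset of $x$ in its interval at the $j$-th fold. Then $\pi_1(x)=(x+\xi)\bmod u_1$. Since $u_j$ divides $B_j$, we also have $\pi_j(x)=\pi_{j-1}(x)\bmod u_j$. We claim that
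\[
\pi_j(x+a)=\pi_j(x)+a^{(j+1)}\qquad(1\le j\le J).
\]
By induction and Lemma \ref{lem:dio}, the two sides are congruent modulo $u_j$. It remains to see that the right side lies in $[0,u_j)$. For $j=J$ this holds because $a^{(J+1)}=0$. For $j<J$, the columns $x$ and $x+a^{(j+1)}$ lie in the same $(j+1)$-block, so the right side equals $\pi_j(x+a^{(j+1)})$. This proves the claim.

For $j<J$, the argument also shows that $\pi_j(x)$ and $\pi_j(x+a)$ have the same quotient on division by $B_{j+1}$. The digits between the $j$-th fold and the next are the binary digits of this quotient. The digits after the last fold are determined by $\pi_J(x)=\pi_J(x+a)$.
\qed
\end{proof}

A region that is too close to a wall need not fold correctly, so we move it slightly. Let $T_j$ be the set of vectors whose two coordinates each have the form $\sum_{i=j}^J5e_ir_i$, with $e_i\in\{0,\dots,W\}$. This set does not depend on the shifts. It has $O(1)$ elements, each of norm at most $\rho_j$.

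\begin{lemma}
\label{lem:proxy}
For each region $A$ we can compute a vector $t$ such that:
\begin{enumerate}
\item[(a)] the translates by $t$ of the near vertices of $A$ all lie in the cells of one leaf, and the translates of its other vertices lie outside $[-2\Lambda,2\Lambda]^2$;
\item[(b)] either $t=0$, or there is a $j$ such that $t\in T_j$ and some near vertex of $A$ is within distance $2r_j$ of a $j$-wall.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A$ has no near vertex, take $t=0$. Otherwise choose a near vertex $z$ and treat its two coordinates separately. For $j=2,\dots,J$, add $5e_jr_j$ to the current value, where $e_j\ge0$ is the least integer that puts it at distance more than $2r_j$ from all $j$-walls. The candidates $0,\dots,W$ involve only walls in a range of length $(5W+4)r_j<B_j$, and each wall excludes at most one candidate. So $e_j\le W$ by Lemma \ref{lem:fold}(b).

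Let $t$ be the total displacement. The steps after step $j$ add at most $10W\delta^2r_j\le r_j$, so $z+t$ is at distance more than $r_j$ from all $j$-walls. Also $\|t\|\le\Lambda$. Part (a) now follows from Lemma \ref{lem:fold}(c). For (b), take the first $j$ at which either coordinate moves.
\qed
\end{proof}

We call $A+t$ the \emph{proxy} of $A$, and the translated near vertices its \emph{anchors}. We assign each proxy to the leaf that contains its anchors, or to an arbitrary leaf if it has none.

\section{An approximation scheme for shapes with few vertices}
\label{sec:ptas}

The proof has three steps. We show that regions and proxies can be exchanged cheaply. We then make the solution cross the boundary of each tile only a few times. Finally, we optimize over the tree of stacks.

We work in a finite graph. The \emph{box} is the set of cells centered in $[-2\Lambda,2\Lambda]^2$. Each cell of the box has its own \emph{nodes}, placed at spacing $\delta$ along its boundary, including the corners. Two nodes of the same cell are joined by a straight \emph{chord}. Two nodes at the same point, in cells that share a side, are joined by a \emph{link} of length zero. Fix a node $o$ of the cell at the origin.

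A \emph{route} is a connected multigraph of chords and links that contains $o$ and has all degrees even. It \emph{visits} the cells of its nodes, and it \emph{touches} a set if a visited cell meets that set. A route $S$ that touches all regions gives a feasible tour of length $\ell(S)+O(n)=\ell(S)+O(\delta\Lambda)$: follow an Euler tour, and make short detours to the regions and the origin.

\begin{lemma}
\label{lem:snap}
Some route $S_0$ touches all regions, has $O(\Lambda)$ links, and has length at most $\opt_0+O(\delta\Lambda)$.
\end{lemma}
\begin{proof}
Take an optimal tour with one corner at the origin and one on each region. After an arbitrarily small perturbation, each of these corners lies in a cell that meets the corresponding region or contains the origin, and the tour avoids the corners of all cells. The tour crosses sides of cells $O(\Lambda+n)=O(\Lambda)$ times. Move each crossing to the nearest link, at cost $O(\delta)$, and straighten the tour inside the cells. Attach $o$ by a doubled chord if necessary.
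\qed
\end{proof}

\paragraph*{\textbf{Exchanging regions and proxies.}}
For a point $c$, let $d_j(c)$ be the least distance from $c-v$ to a $j$-wall, over all $v\in\D^2$. This function is $1$-Lipschitz. The \emph{margin} consists of the cells whose center $c$ satisfies $d_j(c)\le7L_j$ for some $j$. Let $\mu(S)$ be the total length of the chords of $S$ in the margin. By Lemma \ref{lem:fold}(a), a fixed cell belongs to the margin with probability $\sum_jO(L_j/B_j)=O(\delta)$. Since $S_0$ does not depend on the shifts,
\begin{equation}
\label{eq:margin}
\mathbb{E}\,\mu(S_0)=O(\delta\Lambda).
\end{equation}

\begin{lemma}
\label{lem:repair}
There is a constant $C$, depending only on $k$, with the following property. Any route $S$ with $\ell(S)\le2\Lambda$ can be extended in polynomial time to a route $S^+$ with
\[
\ell(S^+)\le\ell(S)+C\mu(S)+O(\delta\Lambda),
\]
such that if $S$ touches a region or its proxy, then $S^+$ touches both. The added links belong to a multiset of $O(\Lambda)$ links that is determined by $S$, independently of the shifts.
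\end{lemma}
\begin{proof}
Consider a connected set of $b$ cells, one of which is visited. We can make the route visit all of them by adding a doubled tree of length $O(b)$ with $O(b)$ links. It therefore suffices to say which cells to add.

For each $j=2,\dots,J$, cut an Euler tour of $S$ into \emph{arcs} of length at most $L_j+2$, all but the last of length at least $L_j$. The cells of an arc form a connected set of size $O(L_j)$, and any two of their points are within distance $L_j+4$. With each arc we associate two kinds of additions.

\emph{Spikes.} For each direction of an edge of a shape, take a linear function $f(x,y)=\alpha x+\beta y$ that is constant in that direction, with $|\alpha|+|\beta|=1$. Start at a cell of the arc whose center maximizes $f$. Add $2\rho_j+2$ further cells along a row or column, so that $f$ grows by at least $1/2$ at each step. Do the same for $-f$.

\emph{Copies.} For each $t\in T_j\cup(-T_j)$, take the cells of the arc translated by $t$. Join them to the arc by a path of $O(\rho_j)$ cells.

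The route stays within distance $\Lambda+1$ of the origin, so all these cells are in the box. There are $O(\Lambda/L_j)$ arcs for each $j$. Thus all spikes and copies together need $O(\Lambda)$ links, and they do not depend on the shifts.

To form $S^+$, we add all the spikes. Their length is $\sum_jO(\rho_j\Lambda/L_j)=O(\delta\Lambda)$. We add the copies of an arc only if the center $c$ of its first cell has $d_j(c)\le5L_j$. Such an arc lies in the margin, so the added copies have length $O(\mu(S))+\sum_jO(L_j)$. This proves the length bound.

Now let $A$ have proxy $A+t$ with $t\ne0$, and take $j$ from Lemma \ref{lem:proxy}(b). Drop the subscript from $r_j,\rho_j,L_j$. Suppose that a point $x$ of an edge $e$ of $A$ or $A+t$ lies in a visited cell. Take an arc, for this $j$, that visits the cell. The corresponding edge of the other set is $e+t'$, where $t'=\pm t$.

Suppose first that $x$ is within distance $3L$ of an endpoint $y$ of $e$. Then $y\in[-2\Lambda,2\Lambda]^2$, so $y$ is a near vertex of $A$ or an anchor of $A+t$. Hence $d_j(y)\le2r+\rho$, and the center $c$ of the first cell of the arc satisfies
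\[
d_j(c)\le(L+4)+3L+2r+\rho\le5L .
\]
So the copy of the arc translated by $t'$ was added. One of its cells contains $x+t'$.

Otherwise $x'=x+t'$ is at distance more than $3L$ from both ends of $e+t'$. Let $f$ be the function for the direction of $e$. Its value at $x'$ differs by at most $\rho+1/2$ from its value at the center of the cell containing $x$. Each of the two spikes changes $f$ by at least $\rho+1$, so they end on opposite sides of the line through $e+t'$. The cells of the arc and of these spikes have a connected body, which must therefore meet that line. This body lies within distance $L+3\rho+6\le2L$ of $x'$, so it meets $e+t'$ itself.
\qed
\end{proof}

We will minimize
\[
\cost(S)=\ell(S)+C\mu(S),
\]
which pays in advance for the return from proxies to regions.

\paragraph*{\textbf{Reducing crossings.}}
A route is \emph{light} if all its multiplicities are at most two, and at most $m:=8/\delta+8$ distinct links of it leave any tile. We adapt Arora's patching argument \cite{Ar}.

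\begin{lemma}
\label{lem:light}
For some choice of the shifts, there is a light route that touches all proxies and has cost at most $\opt_0+O(\delta\Lambda)$.
\end{lemma}
\begin{proof}
The route $S_0^+$ touches all proxies. By \eqref{eq:margin} and Lemma \ref{lem:repair}, its expected cost is at most $\opt_0+O(\delta\Lambda)$. Its links, which we call \emph{old}, belong to a multiset $P$ of size $O(\Lambda)$ that does not depend on the shifts.

Let $V$ be a line between two columns. For each link of $P$ across $V$, put a token in the row of that link. Process the row intervals from level $h$ to level $0$. If an interval holds more than $1/\delta$ tokens, call it \emph{heavy} and replace its tokens by a single one. The number of heavy intervals is at most $\delta$ times the initial number of tokens, and the process depends only on $\xi'$.

We \emph{buy} a heavy interval of level $i$ if $V$ is a level-$i$ line. This event depends only on $\xi$ and has probability $O(1/s_i)$, while the interval has length at most $s_i$. Treat horizontal lines in the same way. The expected total length of the bought intervals is $O(\delta|P|)=O(\delta\Lambda)$.

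Consider a maximal bought interval on $V$ that is crossed by old links. Delete all but one or two of these links, preserving the parity of their number. On each side of $V$, take the path that runs along $V$ through the cells of the box in this interval, and add it twice. The path contains an even number of nodes of odd degree. Pair them consecutively, and remove one copy of the subpath between each pair. The result is a route that still visits every cell visited before. The added length is at most four times the length of the interval.

Do this for all maximal bought intervals on all lines. Then reduce multiplicities by two as long as they exceed two. The expected cost remains at most $\opt_0+O(\delta\Lambda)$.

It remains to count links. Consider a side of a level-$i$ tile, lying on $V$ and spanning the row interval $I$. If $I$ is contained in a bought interval, at most two old links cross the side. Otherwise $I$ is not heavy, and all heavy intervals below it were bought. When $I$ was processed, each of its at most $1/\delta$ tokens stood for one link or one maximal bought interval. So at most $2/\delta$ old links cross the side.

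A new link across $V$ comes from a bought interval, of some level $i'$, on a horizontal level-$i'$ line $H$. It is located at $V\cap H$. Since $V$ is a level-$i$ line and passes through the interior of that interval, $i'<i$. So $H$ is a level-$i$ line too, and the link can only be at an end of our side. Each side is thus crossed by at most $2/\delta+2$ distinct links.
\qed
\end{proof}

\paragraph*{\textbf{Optimizing over stacks.}}
The anchors of a proxy stay together all the way down the tree, but its edges pass through other stacks. We show that a stack needs only a short summary of what happens there.

Discard the edges of proxies that meet no cell of the box. Extend each remaining edge to infinity beyond every endpoint that is not an anchor. By convexity and Lemma \ref{lem:proxy}(a), this does not change which cells of the box it meets.

The supporting lines of these edges are the \emph{tracks}. For an edge of length zero we take a horizontal line. There are $O(n)$ tracks, in $O(1)$ directions. We regard a track as the sequence of cells that it meets in the tile of level $0$. Its cells in any tile are consecutive. A \emph{gap} of a stack $F$ is a maximal run of consecutive cells of a track that lie outside $F$. Lemma \ref{lem:proxy}(a) gives the property for which we folded the plane:
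\begin{quote}
$(*)$ If a proxy is assigned to the leaf $F$, then each of its edges, as a run of cells, is a union of cells of $F$ and of entire gaps of $F$.
\end{quote}

The \emph{signature} of a route $S$ at a stack $F$ has three parts.
\begin{enumerate}
\item[(S1)] The links of $S$ that leave $F$, with their multiplicities. Their ends in $F$, together with $o$ if it belongs to $F$, are the \emph{terminals}. We also record which terminals are connected by $S$ inside $F$.
\item[(S2)] One bit for each tile $R$ of $F$ and each track, telling whether $S$ visits a cell of the track in $R$.
\item[(S3)] One bit for each gap of $F$, telling whether $S$ visits a cell of the gap.
\end{enumerate}

\begin{lemma}
\label{lem:count}
For each stack we can compute, in polynomial time, a list of signatures that includes those of all light routes.
\end{lemma}
\begin{proof}
Part (S1) involves at most $mK^2$ distinct links, so it has polynomially many values. For the other parts, fix a direction, orient it, and parametrize the lines of that direction by their offset.

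The part of a light route inside a tile $R$ has at most $m+1$ components. The cells of each component have a connected body, so the offsets of the lines that meet it form a range. Thus the bits (S2) for $R$ and this direction are described by at most $m+1$ ranges.

Next consider the gaps that are preceded by a tile $R$ and followed by a tile $R'$ of the stack. Either tile may be absent, for gaps at the ends of a track. Let $\Sigma$ be the open strip formed by the lines that pass through the interiors of the tiles that are present. If both are absent, $\Sigma$ is the plane. Removing the closures of the tiles splits $\Sigma$ into at most three open parts. Let $\Gamma$ be the part after $R$ and before $R'$.

Deleting the nodes of $R$ and $R'$ from the route leaves at most $2m+1$ components. Let $U$ be the body of the cells of one of them. It is open, connected, and disjoint from the closures of $R$ and $R'$. If $U\subseteq\Gamma$, the offsets of $U$ form one range. Otherwise, from any point of $U\cap\Gamma$ there is a path in $U$ that leaves $\Gamma$. The path can leave only through the boundary of $\Sigma$, so it first sweeps all offsets up to one end of the strip. The offsets of $U\cap\Gamma$ therefore form at most two ranges.

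One of our gaps contains a visited cell exactly when its line meets $U\cap\Gamma$ for some such $U$. So the bits (S3) for $R$, $R'$ and this direction are described by at most $4m+2$ ranges.

Altogether, (S2) and (S3) are described by $O(mK^4)$ ranges. Each range selects one of $O(n^2)$ sets of consecutive tracks.
\qed
\end{proof}

\begin{lemma}
\label{lem:dp}
Suppose that a light route $S$ touches all proxies. Then we can find, in polynomial time, a route that touches all proxies and has cost at most $(1+\delta)\cost(S)$.
\end{lemma}
\begin{proof}
In the Euclidean case, round the lengths of chords up to multiples of $\delta^2$. This changes costs by a factor of at most $1+\delta$.

A \emph{labeling} gives each stack a signature from its list. It also gives each leaf a multigraph of chords and links on its own nodes, with multiplicities at most two, that includes the terminals. We impose the following conditions.
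\begin{enumerate}
\item At a leaf, the multigraph together with the leaving links has even degree at every node of the leaf. Every component contains a terminal. The connections in (S1) and the bits (S2) describe the multigraph correctly.
\item Every proxy assigned to a leaf has an edge that contains a visited cell of the leaf, or a gap whose bit is set.
\item The children of a stack agree with each other on the links between them, and with the parent on the links that leave it. When their partitions of terminals are joined along the links between them, every class contains a terminal of the parent. The classes induce the partition of the parent.
\item A bit (S2) of a parent is set if and only if the bit of the same track is set for one of the subtiles of that tile.
\item A gap of a child is a union of gaps of the parent and of runs of the track through tiles of other children. Its bit is set if and only if the bit of one of these pieces is set.
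\end{enumerate}
Each condition involves one leaf, or one stack and its at most four children. The number of multigraphs at a leaf is bounded in terms of $k$ and $\delta$, and the cost is a sum over the leaves. So dynamic programming on the tree finds a cheapest valid labeling in polynomial time. By $(*)$ and Lemma \ref{lem:count}, the route $S$ induces a valid labeling.

Conversely, take a valid labeling and form the union of its multigraphs and links. All degrees are even. By induction from the leaves, parts (S1) and (S2) describe this union correctly, and every component inside a stack contains a terminal. The only terminal at the root is $o$, so the union is a route. The root has no gaps, so induction from the root shows that the bits (S3) are correct as well. By the second condition, the route touches all proxies.
\qed
\end{proof}

Algorithm \ref{alg:main} puts the pieces together.

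\begin{algorithm}
\caption{Approximation algorithm for rounded instances}
\label{alg:main}
\begin{algorithmic}[1]
\Require A rounded instance of TR$_k$.
\State Compute $u_1,\dots,u_J$ by Lemma \ref{lem:dio}, and rescale.
\For{each pair of shifts $(\xi,\xi')$}
\State Build the stacks, the margin and the proxies.
\State Run the dynamic program of Lemma \ref{lem:dp}.
\If{it returns a route $S$ with $\ell(S)\le2\Lambda$}
\State Compute $S^+$ by Lemma \ref{lem:repair}, and turn it into a feasible tour.
\EndIf
\EndFor
\State \Return the shortest tour found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every fixed $k$ and $\varepsilon>0$, TR$_k$ has a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm, for both rectilinear and Euclidean length.
\end{theorem}
\begin{proof}
There are $O(\Lambda^2)$ pairs of shifts, so Algorithm \ref{alg:main} takes time polynomial in $\Lambda$ and the input size. For the shifts of Lemma \ref{lem:light}, it finds a route $S$ that touches all proxies and satisfies
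\[
\ell(S)\le\cost(S)\le\opt_0+O(\delta\Lambda)\le2\Lambda .
\]
By Lemma \ref{lem:repair}, $S^+$ touches all regions and $\ell(S^+)\le\cost(S)+O(\delta\Lambda)$. The resulting tour therefore has length at most $\opt_0+O(\delta\Lambda)$. Lemma \ref{lem:round} turns this into a $(1+O(\delta))$-approximation for TR$_k$. The hidden constant depends only on $k$, so it suffices to choose $\delta$ small in terms of $k$ and $\varepsilon$.
\qed
\end{proof}

\begin{corollary}
Rectilinear and Euclidean TSPN in the plane have a PTAS for each of the following families of regions, with arbitrary overlaps:
\begin{enumerate}
\item[(a)] segments with a bounded number of directions and a bounded number of lengths, in particular horizontal and vertical unit segments;
\item[(b)] translates of a bounded number of polygons, each with a bounded number of vertices;
\item[(c)] translates of a bounded number of point sets of bounded size.
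\end{enumerate}
\end{corollary}

We finish with the question of \cite{DT}. In grid STAR we are given a rectangular grid graph and a set $X$ of its edges. We seek a shortest closed walk that contains an endpoint of every edge of $X$.

\begin{corollary}
Grid STAR has a PTAS.
\end{corollary}
\begin{proof}
Regard $X$ as a rectilinear instance of TR$_4$. Every feasible walk is a feasible tour of the same length.

Conversely, given a tour, choose a point of it on each edge of $X$. Replace every coordinate $x$ of these points by $\lfloor x+\theta\rfloor$, where $\theta$ is uniform in $[0,1)$. Each point moves to an endpoint of its edge, and the rectilinear length between any two points is preserved in expectation. Join the new points, in the order of the tour, by shortest grid paths. There are $O(|X|)$ different outcomes, and the best one is no longer than the tour. Now apply Theorem \ref{thm:main}.
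\qed
\end{proof}

\section{Open questions}
\label{sec:open}

The degree of our running time grows quickly with $k$ and $1/\varepsilon$, so the scheme is not practical. Does TR$_k$ have a scheme whose degree is independent of $\varepsilon$? We do not know this even for horizontal and vertical unit segments.

Our dynamic program needs few directions, while the folding also needs few lengths. Axis-parallel segments of arbitrary lengths meet only the first requirement, and we do not know whether they admit a PTAS.

It would also be interesting to bound only the number of convex pieces of the shapes, allowing each piece to have many vertices or a curved boundary.

\end{document}
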